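# One sine is enough: where finiteness of VC dimension becomes uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao showed that we cannot compute, even in the limit, whether a formula of arithmetic defines a hypothesis set of finite VC dimension. I show that this remains true for a single inequality over the reals, with no quantifiers and one occurrence of the sine function. For hypothesis sets in the plane given by $\sin(x_1y_1+x_2y_2)>q(x,y)$, where $q$ is an integer polynomial of bounded degree in a fixed number of parameters $y$, finiteness of VC dimension is $\Sigma_2$-complete. Two further results show that this is sharp. If the argument of the sine is a single product $f(x)g(y)$ of integer polynomials, the question is decidable. If it is any integer polynomial, the question stays within $\Sigma_2$.

---

Harman and Kulkarni (2012) answer a modest version of the problem of induction by appeal to the Vapnik-Chervonenkis (VC) theorem: choosing the hypothesis that best fits the data is reliable when the hypothesis set has finite VC dimension. Zhao (2018) objects that this condition cannot be recognized. The set of arithmetical formulas that satisfy it computes $\emptyset^{(2)}$, so no procedure identifies them even in the limit.

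A defender of the VC answer has a natural reply. Almost nothing about arbitrary arithmetical formulas is decidable, and statisticians do not use them. They use inequalities between familiar real functions. Zhao's own example of the difference between finite and infinite VC dimension is of this kind: polynomials lie on one side and the sine function on the other. The uncomputability theorem, however, does not reach that example.

In this paper I extend it to the comparison of one polynomial with one sine wave, and I identify the number of features at which it begins to hold. For waves on a line, finiteness of VC dimension is decidable. For waves in a plane, it is exactly as hard as $\emptyset^{(2)}$.

Section 1 introduces the hypothesis sets and reviews earlier work. Section 2 states the results and explains the construction. Section 3 returns to induction. The proofs are in three appendices.

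## 1 Polynomials and the sine function

Let $x\in\mathbb R^n$ list the features of an individual and let $y\in\mathbb R^m$ list the parameters of a hypothesis. Given polynomials $p,q\in\mathbb Z[x,y]$, define

$$h_y(x)=1\iff \sin p(x,y)>q(x,y),\qquad \mathcal H(p,q)=\{h_y:y\in\mathbb R^m\},\tag{1}$$

with $h_y(x)=0$ otherwise. I call $p$ the *phase* and $q$ the *threshold*. The phase of a *plane wave* is $x_1y_1+\dots+x_ny_n$, where $m\ge n$. Using $\ge$ in (1) would change nothing below, since $\sin p\ge q$ is the negation of $\sin(-p)>-q$.

A set of points is *shattered* if the hypotheses label it in every possible way. The VC dimension is the supremum of the sizes of finite shattered sets. Following Zhao, I call a hypothesis set *VC-learnable* if this is finite. Equivalently, its defining formula is NIP (Laskowski, 1992).

If the sine in (1) is replaced by a polynomial, or is restricted to a bounded interval, the hypothesis set is definable in an o-minimal structure and is always VC-learnable. With the full sine, $p=x_1y_1$ and $q=0$ give the textbook example of infinite VC dimension (Vapnik, 1995). Both outcomes therefore occur among the sets (1).

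The uncomputability results for VC dimension that I know of allow the input to contain a program or an arbitrary arithmetical formula. Besides Zhao's, there is a $\Sigma_2$-completeness theorem for computable classes (Schaefer, 1999) and a $\Sigma_3$-completeness theorem for effective classes of $\Pi^0_1$ sets (Calvert, 2015). Caro (2021) and Sterkenburg (2022) treat further learning models.

The sine function is also a familiar source of undecidability (Richardson, 1968; Laczkovich, 2003). That method makes each unknown of a Diophantine equation nearly integral by applying a separate sine to it. It is unavailable in (1), which applies one sine to one quantity and has no quantifier through which to reuse it. To my knowledge, the decision problem for (1) has not been treated before.

## 2 One sine makes finiteness of VC dimension uncomputable

The main result, proved in Appendix A, concerns plane waves with two features.

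**Theorem 1.** *Let $p=x_1y_1+x_2y_2$. There are constants $m$ and $\delta$ such that the set of $q\in\mathbb Z[x_1,x_2,y_1,\dots,y_m]$ of degree at most $\delta$ for which $\mathcal H(p,q)$ is VC-learnable is $\Sigma_2$-complete. In particular, it is not computable in the limit.*

The missing copies of the sine are supplied by shattering, which evaluates the same sine at many points. The threshold confines the positive examples of a hypothesis to the crests of its wave and to a thin neighborhood of a polynomial curve. If the VC dimension is large, two hypotheses with different frequencies share many well-separated positive examples. Comparing the two waves puts those examples near an arithmetic progression. The curve then takes nearly integral values at many integers, and interpolation shows that its coefficients are close to rationals with a small common denominator. These coefficients serve as the Diophantine unknowns.

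It remains to find Diophantine equations that small denominators cannot fool. For this I adapt an idea of Garcia-Fritz, Pasten and Vidaux (2023), who obtain squaring from heights on an elliptic curve. The errors in their setting are bounded. Here they are unbounded, so I add an error-correcting step. The recent Diophantine definition of $\mathbb Z$ in $\mathbb Q$ by Bhargava and Burungale (2026) offers another route to such equations, but the proof below does not depend on it.

The phase in Theorem 1 is a sum of two products. One product does not suffice, however many features and parameters there are (Appendix B).

**Theorem 2.** *There is an algorithm which, given $n$, $m$, $f\in\mathbb Z[x]$, $g\in\mathbb Z[y]$ and $q\in\mathbb Z[x,y]$, decides whether $\mathcal H(f(x)g(y),q)$ is VC-learnable. In particular, the question is decidable for plane waves with one feature.*

Nor does any polynomial phase make the problem harder (Appendix C).

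**Theorem 3.** *The set of pairs $(p,q)$ of integer polynomials, in any number of variables, for which $\mathcal H(p,q)$ is VC-learnable is $\Sigma_2$.*

This upper bound needs an argument. A negative label may depend on an exact equality $\sin p=q$, which numerical approximation cannot confirm. I show that when the VC dimension is infinite, one only needs equalities at multiples of $\pi/2$.

The proofs also bear on Zhao's distinction between failure in principle, where the VC dimension is infinite, and failure in practice, where it is merely enormous.

**Corollary.** *For the hypothesis sets of Theorem 1:*

*(a) There is a constant $d_0$ such that no algorithm decides VC-learnability, even under the promise that the VC dimension is either less than $d_0$ or infinite.*

*(b) No total function of $q$ that is computable in the limit bounds the VC dimension whenever that dimension is finite.*

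## 3 Conclusion

Restricting attention to inequalities between familiar real functions does not remove Zhao's objection. It applies in full to one polynomial and one wave in the plane. Within the form (1) it cannot be strengthened by dropping the sine, by reducing the phase to one product, or by climbing higher in the arithmetical hierarchy. Theorem 2 also gives the defender of the VC answer something: a family containing the textbook counterexample in which reliability can be settled by a uniform method.

I have not tried to minimize $m$ and $\delta$. I also leave open the case of one feature with a variable offset, $\sin(x_1y_1+y_2)>q(x_1,y)$, whose decidability is not settled by Theorems 1 and 2.

## Appendix A

This appendix proves the hardness half of Theorem 1. Write $W_e$ for the $e$-th computably enumerable set. The set $Fin=\{e:W_e\text{ is finite}\}$ is $\Sigma_2$-complete (Soare, 1987).

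### Two lemmas about the sine

**Lemma 1.** *Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$. Suppose that $\alpha:X\to\mathbb R$ and $\beta:Y\to\mathbb R$ satisfy*

$$|p(x,y)-\alpha(x)-\beta(y)|\le\tau$$

*for all $(x,y)\in X\times Y$ with $q(x,y)<1$. Consider the matrix $(h_y(x))$, with rows indexed by $X$ and columns by $Y$. It has at most $(|X|+1)^C$ distinct columns if $X$ is finite, and at most $(|Y|+1)^C$ distinct rows if $Y$ is finite. Here $C$ depends only on $\tau,n,m$ and a bound on the degrees of $p,q$.*

*Proof.* Round the values of $\alpha$ and $\beta$ to the nearest multiples of $2\pi$. Let $\operatorname{sn}$ equal the sine on $[-\tau-2\pi,\tau+2\pi]$ and equal $0$ elsewhere. On $X\times Y$,

$$h_y(x)=1\iff \operatorname{sn}\big(p(x,y)-\alpha(x)-\beta(y)\big)>q(x,y).$$

Indeed, both sides fail if $q\ge1$, and otherwise the value of $\operatorname{sn}$ is $\sin p$.

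Regard $\alpha(x)$, $\beta(y)$ and the coefficients of $p,q$ as extra variables. The right side is then one formula of $(\mathbb R,+,\cdot,\operatorname{sn})$, which is o-minimal (van den Dries, 1986). It is therefore NIP under every partition of its variables (van den Dries, 1998, Chapter 5). The Sauer-Shelah lemma gives both bounds. ∎

**Lemma 2.** *Let $\ell_1,\dots,\ell_N$ be distinct odd primes with product $P$. For each $S\subseteq\{1,\dots,N\}$ there is an integer $t_S\in[0,P)$ such that $\cos(2\pi t_S/\ell_i)$ equals $1$ for $i\in S$ and is negative for $i\notin S$.*

*Proof.* By the Chinese remainder theorem, take $t_S\equiv0\pmod{\ell_i}$ for $i\in S$ and $t_S\equiv(\ell_i-1)/2\pmod{\ell_i}$ for $i\notin S$. ∎

### Equations that tolerate small denominators

**Lemma 3.** *Let $\Lambda$ be a finite system of equations of the forms $x=1$, $x+y=z$ and $xy=z$ in integer unknowns, one of which is $\mu$. There is a finite system $\Lambda'$, in unknowns $\nu_i$ that include those of $\Lambda$, consisting of equations of the first two forms and inequalities*

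$$\Gamma_j=\sum_i c_{ji}\nu_i^2\le0\qquad(c_{ji}\in\mathbb Z),$$

*with the following properties.*

*(a) Every integer solution of $\Lambda$ extends to one of $\Lambda'$.*

*(b) Every integer vector that satisfies the equations of $\Lambda'$, and has $\Gamma_j\le\mu^2$ for all $j$, satisfies $\Lambda$.*

*Proof.* Keep the linear equations of $\Lambda$. Add unknowns $r,s$ and the inequalities

$$1+2\sum x^2-r\le0,\qquad 2r^2-s\le0,$$

where the sum runs over all unknowns of $\Lambda$. Replace each equation $xy=z$ by the four inequalities

$$\pm(v-ys)\le0,\qquad\pm(zs-vx)\le0,$$

with a new unknown $v$. A solution of $\Lambda$ extends by taking $r,s$ large and $v=ys$.

Suppose instead that the left sides are only known to be at most $\mu^2$. Then $r\ge1+\sum x^2$, so $r>\mu^2$ and $r\ge1+|x|$ for each unknown $x$ of $\Lambda$. Hence $s\ge2r^2-\mu^2>r^2>\mu^2(1+|x|)$. It follows that

$$s\,|z-xy|=|(zs-vx)+x(v-ys)|\le\mu^2(1+|x|)<s,$$

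and so $z=xy$.

Finally, add an unknown equal to $1$ and use it to make the left sides homogeneous. Add unknowns for pairwise sums, double each left side, and use $2xy=(x+y)^2-x^2-y^2$. This gives the required diagonal forms and preserves (a) and (b). ∎

**Lemma 4.** *There are positive integers $k,M,\delta_0$ and a computable sequence of polynomials $D_e\in\mathbb Z[a_1,\dots,a_k]$ of degree at most $\delta_0$ with the following properties.*

*(a) If $W_e$ is infinite, $D_e$ has integer zeros with $a_1$ arbitrarily large.*

*(b) For each $n_0$ there is a number $A(n_0)$, independent of $e$, such that $W_e$ has an element $\ge n_0$ whenever, for some positive integer $d$, $D_e$ has a zero in $(d^{-1}\mathbb Z)^k$ with $a_1\ge\max(d^M,A(n_0))$.*

*Proof.* Every computably enumerable relation is Diophantine (Matiyasevich, 1993). So there is a system $\Lambda$ as in Lemma 3, with distinguished unknowns $\eta,\mu$, such that a pair $(\eta,\mu)$ with $\eta\ge0$ extends to a solution just in case $W_\eta$ has an element $\ge|\mu|$. Form $\Lambda'$.

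Let $E$ be the elliptic curve $Y^2=X^3+2$. The group $E(\mathbb Q)$ is infinite cyclic with generator $Q=(-1,1)$ (see Garcia-Fritz et al., 2023, Section 4.1). Let $z(\nu)\in\mathbb Z^3$ be a primitive triple of projective coordinates of $\nu Q$. There are constants $\kappa>0$ and $c_0$ with

$$\big|\log\|z(\nu)\|^2-\kappa\nu^2\big|\le c_0\qquad(\nu\in\mathbb Z).\tag{2}$$

To see this for $\nu\neq0$, write $\nu Q=(a/b^2,a'/b^3)$ in lowest terms. The primitive triple is $\pm(ab,a',b^3)$. Its squared norm lies between $\frac12$ and $5$ times $\max(|a|,b^2)^3$. By the theory of the canonical height, $\log\max(|a|,b^2)$ is a positive constant times $\nu^2$, up to a bounded error (Silverman, 2009, Theorem VIII.9.3).

For each unknown $\nu_i$ of $\Lambda'$, introduce triples of variables $z_i,w_i$. Impose the following equations.

1. Each $z_i$ satisfies the homogeneous equation of $E$, and $z_i\cdot w_i=1$.
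2. For each equation $\nu_i+\nu_j=\nu_l$, the triples $z_i,z_j,z_l$ satisfy integer multihomogeneous equations for the graph of addition on $E$. Such equations exist because this graph is a closed subvariety of $(\mathbb P^2)^3$ defined over $\mathbb Q$.
3. For each equation $\nu_i=1$, the cross product $z_i\times z(1)$ vanishes. So does $z_\eta\times z(e)$.
4. For each $j$, the quantity
$$C_0\prod_{c_{ji}<0}\|z_i\|^{-2c_{ji}}-\prod_{c_{ji}>0}\|z_i\|^{2c_{ji}}$$
is the sum of the squares of four new variables. Here $C_0$ is a fixed integer with $\log C_0\ge c_0\max_j\sum_i|c_{ji}|$.
5. $a_1=\|z_\mu\|^2$.

Let $D_e$ be the sum of the squares of these equations, each moved to one side, and call the remaining variables $a_2,\dots,a_k$. Only the coefficients $z(e)$ depend on $e$.

For (a), take solutions of $\Lambda'$ with $\eta=e$ and $|\mu|$ arbitrarily large, and put $z_i=z(\nu_i)$. Integer triples $w_i$ exist by primitivity. By (2), the quantities in item 4 are nonnegative integers, and hence sums of four squares. Also by (2), $a_1\to\infty$ with $|\mu|$.

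For (b), take a zero in $(d^{-1}\mathbb Z)^k$. Each $z_i$ represents a point $\nu_iQ$. The integers $\nu_i$ satisfy the linear equations of $\Lambda'$, and $\eta=e$. Write $dz_i=g_i\,z(\nu_i)$ with $g_i\in\mathbb Z$. Since $(dz_i)\cdot(dw_i)=d^2$, we have $1\le|g_i|\le d^2$. Therefore

$$\big|\log\|z_i\|^2-\kappa\nu_i^2\big|\le c_0+2\log d.$$

Item 4 now gives $\Gamma_j\le C_1(1+\log d)$, for a constant $C_1$ independent of $e$. Choose $M\ge\max(4,4\kappa C_1)$. If $a_1\ge d^M$, then

$$\Gamma_j\le C_1+\frac{\log a_1}{4\kappa},\qquad \mu^2\ge\frac{\log a_1}{2\kappa}-\frac{c_0}{\kappa}.$$

For $a_1$ beyond a bound depending only on $n_0$, we get $\Gamma_j\le\mu^2$ and $|\mu|\ge n_0$. By Lemma 3, $\Lambda$ holds, so $W_e$ has an element $\ge n_0$. ∎

### The threshold

Write the features as $(u,v)$ and the parameters as $y=(\omega_1,\omega_2,\varepsilon,c,\sigma,\rho,a_2,\dots,a_k)$. The phase is $p=\omega_1u+\omega_2v$. Let $\|D_e\|$ be the sum of the absolute values of the coefficients of $D_e$. Let $T\ge5$ be an integer, independent of $e$, which will be fixed in the proof of Lemma 6. Define the polynomials

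$$K=2+\sigma^2,\qquad a_1=K^T+\rho^2,\qquad R=K+\|D_e\|+\sum_{j=1}^ka_j^2,\qquad B=R^T,$$

$$F(v)=v^2+v^3+\sum_{j=1}^ka_jv^{j+3},$$

$$G_1=\varepsilon KB,\qquad G_2=B(\omega_1-1)u,\qquad G_3=\omega_2,\qquad G_4=2c-3,$$

$$G_5=B\big(u-c(1+4F(v))\big),\qquad G_6=B\,D_e(a_1,\dots,a_k),$$

and put

$$q_e=1-\varepsilon^2\Big(K^2-v^2-K^2\sum_{i=1}^6G_i^2\Big).$$

The polynomial $q_e$ has integer coefficients and is computable from $e$. Its degree is bounded independently of $e$. Directly from the definition,

$$q_e<1\ \Longrightarrow\ |v|<K,\quad |G_i|<1\ \ (1\le i\le6),\quad q_e>1-B^{-2}.\tag{3}$$

In particular, these conclusions hold at every positive example.

**Lemma 5.** *If $W_e$ is infinite, $\mathcal H(p,q_e)$ has infinite VC dimension.*

*Proof.* Given $N$, take $\ell_i,P,t_S$ from Lemma 2. Choose $\sigma$ so that $K=20P$. By Lemma 4(a), choose $\rho,a_2,\dots,a_k$ so that $a$ is an integer zero of $D_e$. Set $\omega_1=1$, $c=\pi/2$ and $\varepsilon=1/(2KB)$. Let the hypothesis for $S$ have $\omega_2=2\pi t_S/K$, and take the points

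$$v_i=K/\ell_i,\qquad u_i=\tfrac\pi2\big(1+4F(v_i)\big).$$

At each of these points $G_2=G_5=G_6=0$, and

$$\frac{v_i^2}{K^2}+\sum_jG_j^2\le\frac19+\frac14+\Big(\frac\pi{10}\Big)^2+(\pi-3)^2<1.$$

Hence $0<q_e<1$. Since $F(v_i)$ is an integer, $\sin p=\cos(2\pi t_S/\ell_i)$. The label is therefore $1$ exactly when $i\in S$. ∎

**Lemma 6.** *If $T$ is large enough, then for every $n_0$ there is a number $d(n_0)$, independent of $e$, such that $W_e$ has an element $\ge n_0$ whenever $\mathcal H(p,q_e)$ has VC dimension at least $d(n_0)$.*

*Proof.* **Step 1: two hypotheses with many common positive examples.** Suppose the VC dimension is at least $2^L$, where $L\ge2$. Index a shattered set by the subsets of $\{1,\dots,L\}$. This yields $L$ hypotheses and $2^L$ points on which those hypotheses give all possible rows of labels.

Among these hypotheses, choose two, $y$ and $y'$, with the least and greatest second frequencies $\omega_2$ and $\omega_2'$. They have $2^{L-2}$ common positive examples among our points. From these choose a maximal collection $(u_i,v_i)$, $1\le i\le N$, such that

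$$|(\omega_2'-\omega_2)(v_i-v_j)|\ge1\qquad(i\ne j).\tag{4}$$

By maximality, each common positive example $(u,v)$ satisfies $|(\omega_2'-\omega_2)(v-v_i)|<1$ for some $i$. Fix $i$ and consider these examples. If one of the $L$ hypotheses has frequencies $(\zeta_1,\zeta_2)$, then

$$\zeta_1u+\zeta_2v-\big[u+\omega_2(v-v_i)\big]-\zeta_2v_i=(\zeta_1-1)u+(\zeta_2-\omega_2)(v-v_i).$$

When $q_e<1$, the right side is at most $2$ in absolute value, by (3) and the choice of $y,y'$. The bracket depends only on the point, and $\zeta_2v_i$ only on the hypothesis. Our points have distinct rows, so by Lemma 1 there are at most $(L+1)^{C_2}$ examples for this $i$, with $C_2$ independent of $e$. Thus

$$N\ge2^{L-2}/(L+1)^{C_2}.$$

So $N$ tends to infinity with $L$, uniformly in $e$. Assume from now on that $N\ge k+4$.

Condition (4) is symmetric in $y$ and $y'$. Interchange them if necessary so that $B\le B'$. Unprimed quantities below belong to $y$.

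**Step 2: an arithmetic progression.** At a positive example, $\sin p>1-B^{-2}$. Since $\cos2\pi t\le1-8t^2$ for $|t|\le\frac12$, the number $p/2\pi-\frac14$ is within $1/(\sqrt8B)$ of an integer. Using $|G_2|<1$, and arguing likewise for $y'$, we find that both

$$\frac{u_i+\omega_2v_i}{2\pi}-\frac14\qquad\text{and}\qquad\frac{u_i+\omega_2'v_i}{2\pi}-\frac14\tag{5}$$

are within $1/B$ of integers. Put $\lambda=(\omega_2'-\omega_2)/2\pi$. Subtracting gives integers $r_i$ with $|\lambda v_i-r_i|<2/B$.

Since $B\ge32$, we have $4/B<1/(2\pi)$, so (4) shows that the $r_i$ are distinct. Also $|\lambda|<1/\pi$ and $|v_i|<K$, so $|r_i|<K$. Hence

$$N\le2K+1.\tag{6}$$

From (4) we also get $|\lambda|\ge1/(4\pi K)$. With $\beta=1/\lambda$, therefore,

$$3<|\beta|<13K,\qquad|v_i-\beta r_i|<26K/B.\tag{7}$$

**Step 3: interpolation.** In the rest of the proof, $C$ denotes constants that depend only on $k$ and $\delta_0$, and in particular not on $T$ or $e$. Write $\xi\approx\xi'$ for $|\xi-\xi'|\le R^C/B=R^{C-T}$. The estimates use $2\le K\le R$, $|a_j|\le R$ and $\|D_e\|\le R$. Only finitely many constants occur, and $T$ is chosen to exceed them all.

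Put $\gamma=2c/\pi$. By (3), $0.6<\gamma<2$. Consider the polynomial

$$\Phi(t)=\gamma\Big(\frac14+F(\beta t)\Big)+\frac{\omega_2\beta t}{2\pi}-\frac14,$$

of degree at most $k+3$. On $[-2K,2K]$ we have $|F'|\le R^C$. By (5), (7) and $|G_5|<1$, there are integers $s_i$ with $\Phi(r_i)\approx s_i$.

Let $\Psi$ be the polynomial of degree at most $k+3$ with $\Psi(r_i)=s_i$ for $1\le i\le k+4$. By Lagrange's formula, its coefficients have the common denominator

$$V=\prod_{i<j\le k+4}|r_i-r_j|\le K^C.$$

The Lagrange basis polynomials have coefficients of size at most $(K+1)^{k+3}$. So corresponding coefficients of $\Phi$ and $\Psi$ are related by $\approx$. Reading off the coefficients of degree at least two gives integers $A_2,\dots,A_{k+3}$ with

$$V\gamma\beta^2\approx A_2,\qquad V\gamma\beta^3\approx A_3,\qquad V\gamma\beta^{j+3}a_j\approx A_{j+3}\quad(1\le j\le k).\tag{8}$$

**Step 4: an exact zero.** We have $16<|V\gamma\beta^3|\le K^C$, so $1\le|A_3|\le K^C$. Define

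$$b_j=\frac{A_{j+3}A_2^{\,j}}{A_3^{\,j+1}},\qquad d=|A_3|^{k+1}\le K^C.$$

Then $b\in(d^{-1}\mathbb Z)^k$. If the left sides of (8) are substituted for the $A$'s in the formula for $b_j$, the factors $V,\gamma,\beta$ cancel and the result is exactly $a_j$. On the segment between these two sets of arguments, every argument has size at most $R^C$, and the one in the denominator has size at least $1$. The mean value theorem gives $b_j\approx a_j$.

Since $|D_e(a)|<1/B$, it follows that $D_e(b)\approx0$, and then that $d^{\delta_0}D_e(b)\approx0$. This last number is an integer and $R^{C-T}<1$. Hence $D_e(b)=0$.

Finally, $b_1\ge a_1-1\ge K^{T-1}$. Choose $T$ also to satisfy $T-1\ge CM$. Then $b_1\ge d^M$. By (6), $b_1\ge(N-1)/2$, which exceeds $A(n_0)$ once $L$ is large. Lemma 4(b) completes the proof. ∎

**Proof of Theorem 1.** By Lemmas 5 and 6, $\mathcal H(p,q_e)$ is VC-learnable just in case $e\in Fin$. This gives $\Sigma_2$-hardness, with $m=k+5$ and bounded degree. Membership in $\Sigma_2$ is Theorem 3. A set computable in the limit is computable from $\emptyset^{(1)}$ (Soare, 1987), which $Fin$ is not. ∎

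## Appendix B

This appendix proves Theorem 2. I use Tarski's decision procedure for the ordered field of real numbers, together with an effective form of cylindrical cell decomposition. The latter is standard (compare Chazelle et al., 1991), and I include a proof to make its effectiveness explicit.

**Lemma 7.** *From a finite set $\Theta$ of formulas $\theta(x;y)$ of the ordered real field, one can compute a formula $\chi(y;z)$ with the following property. For some $C$ and every finite nonempty $X$, the space $\mathbb R^m$ is covered by at most $(|X|+1)^C$ sets $\Delta_z=\{y:\chi(y;z)\}$, on each of which every $\theta(x;\cdot)$ with $\theta\in\Theta$ and $x\in X$ has constant truth value.*

*Proof.* Induct on $m$, the case $m=0$ being trivial. Write $y=(w,t)$ with $t\in\mathbb R$. The sets $\{t:\theta(x;w,t)\}$ have boundedly many boundary points, and the decision procedure lets us find a bound. So we can compute finitely many definable functions $\phi_i(x,w)$ whose values include all these points.

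Consider the finitely many families $I(x',x'',w)$ consisting either of singletons $\{\phi_i(x',w)\}$ or of intervals $(\phi_i(x',w),\phi_j(x'',w))$, where endpoints $\pm\infty$ are also allowed. For any $(w,t)$, some $I(x',x'',w)$ with $x',x''\in X$ contains $t$ and has all the $\theta(x;w,\cdot)$, $x\in X$, constant on it.

Apply the induction hypothesis to the formulas "$\theta(x;w,\cdot)$ holds throughout $I(x',x'',w)$" and "$\theta(x;w,\cdot)$ fails throughout $I(x',x'',w)$", with $(x,x',x'')$ ranging over $X^3$. For the resulting cells $\Delta'$, form the sets

$$\{(w,t):w\in\Delta',\ t\in I(x',x'',w)\}.$$

Those on which all the $\theta(x;\cdot)$ are constant cover $\mathbb R^m$. There are polynomially many, and they are instances of finitely many formulas. An extra parameter combines these formulas into one. ∎

**Proof of Theorem 2.** Apply Lemma 7 to the formulas $q<-1$, $q<0$ and $q<1$. For $U$ equal to $[0,1)$ or $[-1,0)$, put

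$$X_{z,U}=\{x\in\mathbb R^n:q(x,y)\in U\text{ for all }y\in\Delta_z\}.$$

Consider the following statement.

> $(*)$ For every $\tau>0$ there are $z$, $U$ and compact intervals $I\subseteq f(X_{z,U})$ and $J\subseteq g(\Delta_z)$ whose lengths satisfy $|I|\,|J|\ge\tau$.

This is a sentence of the ordered real field, computable from $f,g,q$. It suffices to show that it holds just in case the VC dimension is infinite.

($\Rightarrow$) Given $N$, take $\ell_i,P,t_S$ from Lemma 2 and apply $(*)$ with $\tau=8\pi P$. Use the sign $+$ below if $U=[0,1)$, and the sign $-$ otherwise. Choose integers $A_i$ and $B_S$ with

$$A_i\equiv P+4P/\ell_i\pmod{4P},\qquad \frac{|I|A_i}{4P}\in I,$$

$$B_S\equiv t_S\pmod P,\qquad B_S\equiv\pm1\pmod4,\qquad\frac{2\pi B_S}{|I|}\in J.$$

This is possible because each integer must lie in one residue class modulo $4P$ and in a closed interval of length at least $4P$. Choose $x_i\in X_{z,U}$ and $y_S\in\Delta_z$ at which $f$ and $g$ take the displayed values in $I$ and $J$. Then

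$$\sin\big(f(x_i)g(y_S)\big)=\sin\Big(\frac{\pi B_S}2+\frac{2\pi B_S}{\ell_i}\Big)=\pm\cos\frac{2\pi t_S}{\ell_i}.$$

If $U=[0,1)$, the label is $1$ exactly for $i\in S$. If $U=[-1,0)$, it is $0$ exactly for $i\in S$. Either way, the $N$ points are shattered.

($\Leftarrow$) Suppose $(*)$ fails for $\tau$. There is a number $r$ such that each of the sets $f(X_{z,U})$ and $g(\Delta_z)$ has at most $r$ connected components. Given a finite nonempty $X$, take the cover from Lemma 7 and fix a nonempty cell $\Delta_z$ in it. A point of $X$ outside both sets $X_{z,U}$ has $q<-1$ throughout $\Delta_z$ or $q\ge1$ throughout $\Delta_z$. Its label is constant there.

Split $\Delta_z$ into at most $r$ parts, according to the component containing $g(y)$. Split the remaining points of $X$ into at most $2r$ parts, according to $U$ and the component containing $f(x)$. For a pair of parts, choose $s_0$ and $t_0$ in the corresponding components. The failure of $(*)$ gives

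$$\big|f(x)g(y)-f(x)t_0-s_0(g(y)-t_0)\big|=|f(x)-s_0|\,|g(y)-t_0|<\tau$$

on that pair. By Lemma 1, the pair contributes at most $(|X|+1)^{C'}$ labelings, for a constant $C'$. The total number of labelings of $X$ is thus at most $r(|X|+1)^{C+2rC'}$. This is less than $2^{|X|}$ when $X$ is large. ∎

## Appendix C

This appendix proves Theorem 3 and the Corollary. Put $\Xi=\sin p-q$, a function of $z=(x,y)$.

**Lemma 8.** *If $\Xi$ and its gradient both vanish at $z_0$, then $p(z_0)\in\frac\pi2\mathbb Z$.*

*Proof.* We may assume $\cos p(z_0)\ne0$. Then $(z_0,\cos p(z_0))$ belongs to

$$Z=\{(z,c):c\ne0,\ c^2+q(z)^2=1,\ \nabla q(z)=c\,\nabla p(z)\}.$$

This set is semialgebraic over $\mathbb Q$. It is a finite union of connected semialgebraic $C^1$ manifolds (van den Dries, 1998, Chapter 7). On each of them $c=\pm\sqrt{1-q^2}$ with a fixed sign, so $d(\arcsin q)=\pm dp$. Hence $q=\sin(\pm p+\text{constant})$ there.

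If $p$ were not constant on such a manifold, an arc of a sine curve would be semialgebraic, and some nonzero polynomial would vanish on it. By analyticity that polynomial would vanish on the whole curve. It would then have infinitely many zeros on each of infinitely many horizontal lines, which is impossible.

So the image of $Z$ under $(p,q)$ is finite. Being definable over $\mathbb Q$, it has algebraic coordinates. Thus $p(z_0)$ and $\sin p(z_0)=q(z_0)$ are both algebraic, and Lindemann's theorem gives $p(z_0)=0$. ∎

A *certificate of size $N$* consists of points $x_1,\dots,x_N$ and parameters $y_S$, for $S\subseteq\{1,\dots,N\}$, such that at $(x_i,y_S)$:

- if $i\notin S$, then $\Xi>0$;
- if $i\in S$, then either $\Xi<0$, or $\Xi=0$ and $p\in\frac\pi2\mathbb Z$.

The points of a certificate are shattered.

**Lemma 9.** *The existence of a certificate of size $N$ is a $\Sigma_1$ property of $(p,q,N)$. If the VC dimension is infinite, there are certificates of every size.*

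*Proof.* For the first claim, search through all choices of the pairs $(i,S)$ at which $\Xi=0$, and of the corresponding integers $j$ with $p=j\pi/2$. At those pairs we require $p=j\pi/2$ and $q=\sin(j\pi/2)\in\{0,\pm1\}$. These are polynomial equations over $\mathbb Q(\pi)$.

The other conditions are strict inequalities between computable continuous functions. We can enumerate open rational boxes whose union is their solution set. Whether the equations have a solution in a given box is decidable. Indeed, quantifier elimination reduces this to finding the signs of integer polynomials at $\pi$, which is computable and transcendental.

For the second claim, color each pair $(x,y)$ with $\Xi\le0$ by one applicable description from this list:

1. $\Xi<0$.
2. $\Xi=0$ and $\nabla\Xi=0$.
3. $\Xi=0$, and a specified partial derivative has a specified nonzero sign.

There are $b=2+2(n+m)$ colors. Given $N$, put $r=bN$. Take a very large shattered set and order it. For each $r$-element subset, fix a hypothesis that is negative exactly on that subset. Color the subset by the sequence of the colors of its $r$ negative pairs. By Ramsey's theorem there is a set $X'$ of size $(N+1)(r+1)$ all of whose $r$-element subsets receive the same sequence. Some positions $j_1<\dots<j_N$ in this sequence carry the same color.

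Choose $x_1<\dots<x_N$ in $X'$, leaving at least $r$ unused elements before, after and between them. For each $S$, use these elements to complete $\{x_i:i\in S\}$ to an $r$-element subset in which each $x_i$, $i\in S$, has position $j_i$. Let $y_S$ be the associated hypothesis. These hypotheses shatter the $x_i$, and all their negative pairs have one color.

If that color is of type 1 we have a certificate. If it is of type 2 we have one by Lemma 8. If it is of type 3, shift the specified coordinate slightly, in all the points or in all the parameters, in the direction that decreases $\Xi$. All the equalities become strict negative inequalities, and the positive inequalities persist. ∎

**Proof of Theorem 3.** By Lemma 9, $\mathcal H(p,q)$ is VC-learnable just in case there is an $N$ for which no certificate of size $N$ exists. This is a $\Sigma_2$ condition. ∎

**Proof of the Corollary.** For (a), take $d_0=d(0)$ from Lemma 6. Given a machine, compute $e$ so that $W_e=\mathbb N$ if it halts and $W_e=\emptyset$ otherwise. The VC dimension of $\mathcal H(p,q_e)$ is infinite in the first case and less than $d_0$ in the second. An algorithm as in (a) would solve the halting problem.

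For (b), suppose $b(q)$ were such a bound. By Lemma 9, $\mathcal H(p,q)$ would be VC-learnable just in case there is no certificate of size $b(q)+1$. The oracle $\emptyset^{(1)}$ could compute $b(q)$ and answer this question, contrary to Theorem 1. ∎
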